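# Sharp Step Size Exponents for Euler–Maruyama POMDP Approximations under Small Observation Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controlled diffusion observed in white noise of amplitude $\varepsilon$ can be approximated by an Euler–Maruyama partially observable Markov decision process (POMDP) with step $h$. We ask how small $h$ must be as $\varepsilon\to0$. For finite horizon problems with bounded Lipschitz data, a nondegenerate diffusion coefficient, and a sensor with bounded Lipschitz derivative, we prove the following: (i) the costs of all policies are reproduced if $h\ll\varepsilon^{4/3}$; (ii) the belief state is reproduced if $h\ll\varepsilon^{5/4}$; (iii) the optimal value is reproduced if $h\ll\varepsilon$. Smooth examples show that none of the three exponents can be lowered. In particular, when $h\gtrsim\varepsilon$ the scheme can reveal information that the true sensor does not carry. (iv) After an explicit term is subtracted from the measurement covariance, costs and beliefs are accurate to $O(\sqrt{h/\varepsilon})$, and optimal policies are near optimal for the diffusion whenever $h\ll\varepsilon$.

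## 1 Introduction

Control problems for partially observed diffusions are usually solved after discretizing time. Their existence theory goes back to Fleming and Pardoux [5], and convergent discrete-time approximations are given in [9, 14]. Demirci, Pradhan and Yüksel [4] apply the Euler–Maruyama scheme to both the state and the observation. This replaces the time average of the sensor output over a step by its value at the left endpoint, and so produces a standard POMDP. They prove that near optimal policies for this POMDP are near optimal for the diffusion as $h\to0$.

These results hold at a fixed noise level. If the observation noise has amplitude $\varepsilon$, the $O(\sqrt h)$ estimate of [4, Lemma 1] acquires the factor $\exp(\|g\|_\infty^2T/2\varepsilon^2)$, so it requires an exponentially small step. We ask whether a better sensor really calls for a finer grid, and if so, how much finer.

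Several related questions have been studied without control. Picard analyzed time discretization of the filter at fixed noise [11] and small-noise approximate filters [12]; see [10] for a discrete-time counterpart. Working [16] observed that differences of local averages of a random walk are correlated. This correlation biases Euler-based volatility estimates for integrated diffusions observed without noise [6, 13], and it is the origin of the constant $1/6$ below. Volatility estimation from noisy samples is treated in [7, 15]. Konakov, Mammen and Woerner [8] show that a Markov chain and its diffusion limit are close in total variation on a sufficiently coarse grid. To our knowledge, the step sizes needed for small-noise policies, beliefs and values have not been determined.

### Contributions

We work on a finite horizon under Assumptions 1 and 2 below. The sensor need not be injective.

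1. **Three thresholds for the Euler–Maruyama POMDP.** The cost error, uniformly over policies, vanishes if $h/\varepsilon^{4/3}\to0$. The error in the optimal value vanishes if $h/\varepsilon\to0$ (Theorem 2). The Euler–Maruyama filter, run on data from the diffusion, is accurate if $h/\varepsilon^{5/4}\to0$ (Theorem 3). Under this last condition its optimal policies are near optimal, provided that the control does not enter the dynamics.

2. **A variance-corrected POMDP.** We replace the covariance $\varepsilon^2hI$ of the observation increment by
$$\varepsilon^2hI-\tfrac{h^3}{6}\,(Dg\,\sigma\sigma^\top Dg^\top)(x).$$
The measurement still depends only on the current state. For small $h/\varepsilon$, all costs and beliefs are then accurate to $O(\sqrt{h/\varepsilon})$ (Theorem 1).

3. **Sharpness.** If $h\gg\varepsilon^{4/3}$, asymptotically optimal Euler–Maruyama policies can incur a fixed loss (Theorem 4). If $\varepsilon^{5/4}\log^2(1/\varepsilon)\ll h\le\varepsilon$, the exactly optimal policy can do worse than a constant control, in an example with a linear sensor (Theorem 5). If $h/\varepsilon$ stays bounded below, the discrete optimal cost can remain strictly below the true one, with or without the correction (Theorem 6).

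Our basic coupling adapts the shifted Girsanov method of Arnaudon, Thalmaier and Wang [2], and its combination with local error analysis by Altschuler and Chewi [1]. The volatility estimator in Section 4 is a local spectral estimator in the spirit of [15].

Section 2 describes the models. Section 3 treats costs and values, Section 4 treats beliefs, and Section 5 gives the examples.

## 2 Continuous Time Control Model and Its Discrete-Time Approximations

On $[0,T]$, consider
$$dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t,\qquad dY_t=g(X_t)\,dt+\varepsilon\,dB_t,\tag{1}$$
with $X_0=x\in\mathbb R^d$, $Y_0=0$ and $\varepsilon\in(0,1]$. Here $W$ and $B$ are independent Wiener processes of dimensions $d$ and $M$, and $U_t$ lies in a compact metric space $\mathbb U$. The cost is $E[\int_0^Tc(X_t,U_t)\,dt+c_T(X_T)]$.

**Assumption 1.** The functions $b,\sigma,c,c_T$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$. The matrix $\sigma\sigma^\top$ is uniformly positive definite.

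**Assumption 2.** The Jacobian $Dg$ exists and is bounded and Lipschitz.

This asks for one more derivative of $g$ than [4] does, but allows $g$ to be unbounded.

We define the optimal value in the weak formulation (cf. [3]), which also covers $\varepsilon=0$. Let $X$ solve (1) with $b=0$, and put $Y^\varepsilon_t=\int_0^tg(X_r)\,dr+\varepsilon B_t$. Let $\Lambda^U$ be the stochastic exponential of $\int(\sigma^{-1}b)(X_t,U_t)\cdot dW_t$ at time $T$. Set
$$\mathcal J(U)=E\Big[\Lambda^U\Big(\int_0^Tc(X_t,U_t)\,dt+c_T(X_T)\Big)\Big],\qquad J^*_\varepsilon=\inf_U\mathcal J(U),$$
where $U$ ranges over controls progressively measurable for the filtration of $Y^\varepsilon$.

### 2.1 Discrete-Time Models

Let $h=T/n$, and write
$$\rho=\frac h\varepsilon,\qquad s^2=\frac{\varepsilon^2}{h}=\frac h{\rho^2}=\frac\varepsilon\rho,\qquad\tau=\frac{\rho^2}6,\qquad A=Dg\,\sigma,\qquad v=AA^\top .$$
Fix $\bar v>0$ with $v\le\bar vI$, and let $\rho_0=\min\{1/2,\sqrt{3/\bar v}\}$. Until Section 5, constants $C$ depend only on the model data and $T$. They never depend on $h$, $\varepsilon$ or the policy.

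A *sampled policy* $\gamma$ applies $U_k=\gamma_k(Z_{<k})$ on $[kh,(k+1)h)$, where $Z_{<k}=(Z_0,\dots,Z_{k-1})$ are the past measurements. Below, the $N_k$ are independent standard Gaussian vectors. Two models use the diffusion itself, with $X_k:=X_{kh}$:
$$\mathrm{D}:\ Z_k=\frac1h\int_{kh}^{(k+1)h}g(X_t)\,dt+sN_k,\qquad\qquad\mathrm{PT}:\ Z_k=g(X_k)+sN_k .$$
Model D is the true system, with $Z_k=(Y_{(k+1)h}-Y_{kh})/h$. Two further models use the Euler state
$$X_{k+1}=X_k+b(X_k,U_k)h+\sigma(X_k)\zeta_k,\qquad\zeta_k\sim\mathcal N(0,hI),\tag{2}$$
and the measurements
$$\mathrm{EM}:\ Z_k=g(X_k)+sN_k,\qquad\qquad\mathrm{VC}:\ Z_k=g(X_k)+R(X_k)^{1/2}N_k,$$
where $R=s^2I-\frac h6v=s^2(I-\tau v)$. Model EM is the POMDP of [4]. The variance-corrected model VC is used only for $\rho\le\rho_0$, so that $\frac12s^2I\le R\le s^2I$.

Models with state (2) have cost $E[\sum_{k<n}hc(X_k,U_k)+c_T(X_n)]$. Using the integrated stage cost of [4] instead changes this by $O(\sqrt h)$.

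In a model $\mathsf M$, let $J^{\mathsf M}(\gamma)$ be the cost and $J^{\mathsf M*}$ its infimum. Let $\pi_k^{\mathsf M}$ be the conditional law of $X_k$ given $Z_{<k}$. In every model the law of $Z_{<k}$ is equivalent to Lebesgue measure, so $\pi^{\mathsf M}_k$ can be evaluated on data from any other model.

We first check that sampling alone is harmless at every noise level.

**Lemma 1.** *Under Assumptions 1 and 2, $J^*_\varepsilon$ is continuous on $[0,1]$, and*
$$\omega(h):=\sup_{0<\varepsilon\le1}\big(J^{\mathrm D*}-J^*_\varepsilon\big)\to0\quad\text{as }h\to0 .$$
*Moreover, $J^{\mathrm{PT}*}\to J_0^*$ as $(h,\varepsilon)\to(0,0)$.*

*Proof.* The densities $\Lambda^U$ are bounded in $L^2$. By Itô's isometry and uniform integrability, $\mathcal J$ is continuous for convergence in $dt\otimes P$-measure. By Girsanov's theorem, $\mathcal J$ also gives the costs of sampled policies in D and PT.

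Call a control *elementary* if it switches at finitely many deterministic times, and each action is a finitely valued function of finitely many past values of $Y^\varepsilon$ that is almost surely continuous at its argument. Elementary controls are dense in measure. Indeed, progressive processes are approximated by step processes, path functionals by cylinder functions, and Borel sets by continuity sets.

Fix an elementary control for $\varepsilon_0\in[0,1]$, and let $(h,\varepsilon)\to(0,\varepsilon_0)$. Replace its inputs $Y_r^{\varepsilon_0}$ by $Y_r^\varepsilon$. Alternatively, replace them by the sums $h\sum_{j<\lfloor r/h\rfloor}Z_j$ of D or PT, and round its switching times up to the grid. In each case the new controls converge in measure to the original one. Hence the upper limits of $J^*_\varepsilon$, $J^{\mathrm D*}$ and $J^{\mathrm{PT}*}$ are at most $J^*_{\varepsilon_0}$.

Conditioning on the measurement noise turns an elementary control, or a sampled policy in PT, into a control adapted to $Y^0$. Thus $J^*_\varepsilon\ge J_0^*$ and $J^{\mathrm{PT}*}\ge J_0^*$. This proves the last assertion and continuity at $0$.

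For $\varepsilon>0$, the law of $(W,Y^\varepsilon/\varepsilon)$ is continuous in $\varepsilon$ in total variation, by the Cameron–Martin formula. Together with the $L^2$ bound on $\Lambda^U$, this gives continuity on $(0,1]$. Finally, $J^{\mathrm D*}\ge J^*_\varepsilon$, so $\omega(h)\to0$ follows by passing to subsequences along which $\varepsilon$ converges. ∎

For bounded $g$, Lemma 1 and the near optimality of sampled policies [14, Theorem 5.3] identify $J^*_\varepsilon$ with the wide-sense value used in [4].

### 2.2 Comparison of Models

Define the pseudometric
$$\Delta(\mathsf M,\mathsf M')=\sup_{\gamma,\;k\le n,\;F}\big|E^{\mathsf M,\gamma}F(X_k,Z_{<k})-E^{\mathsf M',\gamma}F(X_k,Z_{<k})\big|,$$
where $F$ is Borel, bounded by $1$, and $1$-Lipschitz in its first argument. Let $d_{BL}$ be the metric on $\mathcal P(\mathbb R^d)$ defined by $1$-Lipschitz test functions bounded by $1$. With $\Delta=\Delta(\mathsf M,\mathsf M')$, we have
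$$|J^{\mathsf M}(\gamma)-J^{\mathsf M'}(\gamma)|\le C(\Delta+\sqrt h),\qquad E^{\mathsf M,\gamma}d_{BL}(\pi_k^{\mathsf M},\pi_k^{\mathsf M'})\le2\Delta.\tag{3}$$
The first bound follows by summing the stage costs. For the second, choose $F(\cdot,z)$ measurably from a countable family so that it nearly attains $d_{BL}$, and write
$$E^{\mathsf M}[\pi_k^{\mathsf M}F-\pi_k^{\mathsf M'}F]=(E^{\mathsf M}-E^{\mathsf M'})F+(E^{\mathsf M'}-E^{\mathsf M})[\pi_k^{\mathsf M'}F].$$

We bound $\Delta$ using Pinsker's inequality and two facts about relative entropy. First, let $(O_k)$ be adapted to $(\mathcal H_k)$, and let $Q$ be a law with the same deterministic initial value and with transition kernels $q_k$. The chain rule and convexity give
$$\mathrm{KL}(\mathrm{Law}(O)\,\|\,Q)\le\sum_kE\,\mathrm{KL}\big(\mathrm{Law}(O_{k+1}\mid\mathcal H_k)\,\|\,q_k(\cdot\mid O_{\le k})\big).\tag{4}$$
Second, if $S$ and $S'$ lie between $\frac12s^2I$ and $s^2I$, then
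$$\mathrm{KL}\big(\mathcal N(\mu,S)\,\|\,\mathcal N(\mu',S')\big)\le C\big(|\mu-\mu'|^2/s^2+|S-S'|^2/s^4\big).\tag{5}$$

## 3 Main Results

Assumptions 1 and 2 are in force in this section and the next.

### 3.1 A Steered Euler Scheme

We steer an Euler chain toward a given process on the time scale $\varepsilon$. This balances the entropy spent on steering against the discrepancy visible through the sensor.

**Lemma 2.** *Let $\rho\le1$. Let $(\xi_k,U_k)$ be adapted to $(\mathcal H_k)$, and let $\zeta_k\sim\mathcal N(0,hI)$ be $\mathcal H_{k+1}$-measurable and independent of $\mathcal H_k$. Suppose that*
$$\xi_{k+1}=\xi_k+b(\xi_k,U_k)h+\sigma(\xi_k)\zeta_k+r_k,$$
*where $\|\xi_0-x\|_2\le C\sqrt h$, $\|r_k\|_2\le Ch$ and $\|E[r_k\mid\mathcal H_k]\|_2\le Ch^{3/2}$. Define $\bar X_0=x$, $e_k=\xi_k-\bar X_k$, and*
$$\bar X_{k+1}=\bar X_k+b(\bar X_k,U_k)h+\sigma(\bar X_k)(\zeta_k+\eta_k),\qquad\eta_k=\rho\,\sigma(\bar X_k)^{-1}e_k .$$
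*Then*
$$\max_kE|e_k|^2\le Ch,\qquad\sum_{k<n}E\Big[\frac{|\eta_k|^2}h+\frac{|e_k|^2+h^2}{s^2}\Big]\le C\rho.\tag{6}$$

*Proof.* Put $a_k=E|e_k|^2$. We have
$$e_{k+1}=(1-\rho)e_k+\big(b(\xi_k,U_k)-b(\bar X_k,U_k)\big)h+\big(\sigma(\xi_k)-\sigma(\bar X_k)\big)\zeta_k+r_k .$$
The conditional mean of $e_{k+1}$ given $\mathcal H_k$ has $L^2$ norm at most $(1-\rho+Ch)\sqrt{a_k}+Ch^{3/2}$. Its expected conditional variance is at most $C(ha_k+h^2)$. Since $2h^{3/2}\sqrt{a_k}\le ha_k+h^2$,
$$a_{k+1}\le(1-\rho+Ch)a_k+Ch^2 .$$
Iteration gives $a_k\le C(he^{-\rho k}+h\varepsilon)$, and hence $\sum_{k<n}a_k\le C\varepsilon$. To finish, use $|\eta_k|^2/h\le C|e_k|^2/s^2$, $\varepsilon/s^2=\rho$ and $nh^2/s^2=T\rho^2$. ∎

**Lemma 3.** *If $\rho\le1$, then $\Delta(\mathrm{PT},\mathrm{EM})\le C\sqrt\rho$.*

*Proof.* Run any policy in PT. Let $\xi_k=X_{kh}$, let $\zeta_k$ be the increment of $W$, and let $\mathcal H_k$ be generated by $W_{[0,kh]}$ and $N_{<k}$. The remainder
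$$r_k=\int_{kh}^{(k+1)h}\big(b(X_t,U_k)-b(\xi_k,U_k)\big)dt+\int_{kh}^{(k+1)h}\big(\sigma(X_t)-\sigma(\xi_k)\big)dW_t$$
satisfies the hypotheses of Lemma 2.

Given $\mathcal H_k$, the entropy of $(\bar X_{k+1},Z_k)$ relative to the EM kernel at $(\bar X_k,U_k)$ is
$$\frac{|\eta_k|^2}{2h}+\frac{|g(\xi_k)-g(\bar X_k)|^2}{2s^2}.$$
By (4), (6) and Pinsker's inequality, the law of $(\bar X,Z)$ is within $C\sqrt\rho$ of the EM law in total variation. Also, $E|X_k-\bar X_k|\le C\sqrt h\le C\sqrt\rho$. ∎

### 3.2 The Variance-Corrected POMDP

An average over a step behaves like a sample at the midpoint of the step. Given the endpoints, however, a Brownian midpoint has variance $h/4$, while the average has variance $h/12$. Model VC removes the difference $h/6$ from the sensor noise.

**Theorem 1.** *If $h/\varepsilon\le\rho_0$, then $\Delta(\mathrm D,\mathrm{VC})\le C\sqrt{h/\varepsilon}$. Consequently, for all $\gamma$ and $k$,*
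$$|J^{\mathrm D}(\gamma)-J^{\mathrm{VC}}(\gamma)|+E^{\mathrm D,\gamma}d_{BL}(\pi_k^{\mathrm D},\pi_k^{\mathrm{VC}})\le C\sqrt{h/\varepsilon},$$
*and every $\delta$-optimal policy for VC satisfies $J^{\mathrm D}(\gamma)\le J^*_\varepsilon+\delta+\omega(h)+C\sqrt{h/\varepsilon}$.*

*Proof.* We pass through a model AV with state (2) and measurements
$$Z_k=g(X_k)+A(X_k)\big(\tfrac12\zeta_k+\beta_k\big)+sN_k,$$
where the $\beta_k\sim\mathcal N(0,\frac h{12}I)$ are additional independent noises.

*Step 1: D and AV.* Run any policy in D, and apply Lemma 2 as in Lemma 3. The variable
$$\beta_k=\frac1h\int_{kh}^{(k+1)h}(W_t-W_{kh})\,dt-\tfrac12\zeta_k$$
has law $\mathcal N(0,\frac h{12}I)$ and is independent of $\mathcal H_k\vee\sigma(\zeta_k)$. Within the step, Taylor's formula gives $g(X_t)=g(\xi_k)+A(\xi_k)(W_t-W_{kh})+O(h)$ in $L^2$. Therefore
$$Z_k=g(\bar X_k)+A(\bar X_k)\big(\tfrac12(\zeta_k+\eta_k)+\beta_k\big)+s\big(N_k+\theta_k/s\big),$$
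where $E|\theta_k|^2\le C(E|e_k|^2+h^2)$. The remainder $\theta_k$ is measurable for $\mathcal H_k\vee\sigma(W)$, which is independent of $N_k$.

Thus $(\bar X_{k+1},Z_k)$ is obtained by feeding $(\zeta_k+\eta_k,\beta_k,N_k+\theta_k/s)$ into the AV recursion. Given $\mathcal H_k$, the entropy of this triple relative to $(\zeta_k,\beta_k,N_k)$ is at most
$$\frac{|\eta_k|^2}{2h}+\frac{E[|\theta_k|^2\mid\mathcal H_k]}{2s^2}.$$
As in Lemma 3, we conclude that $\Delta(\mathrm D,\mathrm{AV})\le C\sqrt\rho$.

*Step 2: AV and VC.* Let $\zeta_k^-,\zeta_k^+$ be independent $\mathcal N(0,\frac h2I)$ variables. Model AV can be realized as
$$X_{k+1}=X_k+b(X_k,U_k)h+\sigma(X_k)(\zeta_k^-+\zeta_k^+),\qquad Z_k=g(X_k)+A(X_k)\zeta_k^-+R(X_k)^{1/2}N_k .$$
Indeed, $\frac12(\zeta_k^--\zeta_k^+)$ has covariance $\frac h4I$ and is independent of $\zeta_k^-+\zeta_k^+$, while $\frac h4v+R=\frac h{12}v+s^2I$.

Now regroup the half steps. Put
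$$\xi_k=X_k+\sigma(X_k)\zeta_k^-,\qquad\zeta_k=\zeta_k^++\zeta_{k+1}^-,\qquad\mathcal H_k=\sigma(\zeta^-_{\le k},\zeta^+_{<k},N_{<k}).$$
Lemma 2 applies with
$$r_k=\big(b(X_k,U_k)-b(\xi_k,U_k)\big)h+\big(\sigma(X_k)-\sigma(\xi_k)\big)\zeta_k^++\big(\sigma(X_{k+1})-\sigma(\xi_k)\big)\zeta_{k+1}^-.$$
Here the first term is $O(h^{3/2})$ in $L^2$, and the other two are $O(h)$ and conditionally centered.

Given $\mathcal H_k$, the measurement $Z_k$ is Gaussian and independent of $\zeta_k$. Its mean is $g(\xi_k)+O(|\zeta_k^-|^2)$ and its covariance is $R(X_k)$. Moreover,
$$|R(X_k)-R(\bar X_k)|\le Cs^2\rho^2|X_k-\bar X_k|,\qquad E|X_k-\bar X_k|^2\le Ch .$$
By (4)–(6), the entropy of $(\bar X,Z)$ relative to the VC law is at most $C\rho+Cn\rho^4h\le C\rho$. Hence $\Delta(\mathrm{AV},\mathrm{VC})\le C\sqrt\rho$.

The remaining assertions follow from (3) and Lemma 1. ∎

**Remark 1.** The VC measurement kernel $\mathcal N(g(x),R(x))$ is continuous in total variation by (5), and the state kernel is unchanged. Thus VC retains the two continuity properties from which [4] derives the weak Feller property of the filter.

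### 3.3 Costs and Optimal Values in the Euler–Maruyama POMDP

**Theorem 2.** *(i) If $h/\varepsilon\le\rho_0$, then*
$$\sup_\gamma|J^{\mathrm D}(\gamma)-J^{\mathrm{EM}}(\gamma)|\le C\Big[(h/\varepsilon)^{1/2}+(h/\varepsilon^{4/3})^{3/2}\Big].$$
*Hence, as $h/\varepsilon^{4/3}\to0$, asymptotically optimal policies for EM are asymptotically optimal for (1).*

*(ii) As $h/\varepsilon\to0$, we have $J^{\mathrm{EM}*}-J^*_\varepsilon\to0$.*

*Proof.* (i) By (4) and (5), the entropy of the VC law relative to the EM law is at most $Cn\tau^2\le Ch^3/\varepsilon^4$. Combine this with Theorem 1, (3) and Lemma 1.

(ii) Passing to a subsequence, assume that $\varepsilon\to\varepsilon_0$. If $\varepsilon_0>0$, apply (i) and Lemma 1. If $\varepsilon_0=0$, Lemma 3 gives $J^{\mathrm{EM}*}-J^{\mathrm{PT}*}\to0$. By Lemma 1, both $J^{\mathrm{PT}*}$ and $J^*_\varepsilon$ tend to $J_0^*$. ∎

## 4 Accuracy of the Euler–Maruyama Belief State

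For $h\gg\varepsilon^{4/3}$, the measurement laws of D and EM can be asymptotically singular (Section 5.1). The beliefs nevertheless remain close over a further range. The reason is that the large part of the log-likelihood ratio is a function of the measurements alone, so it cancels in Bayes' formula.

We isolate that part with the following matrices. For $l\ge2$, let $K_l=(\min(i,j))_{0\le i,j<l}$ and $P_l=I-\mathbf 1\mathbf 1^\top/l$. The matrix $P_lK_lP_l$ is the pseudoinverse of the Laplacian of the path on $l$ vertices. Its nonzero eigenvalues are therefore
$$\lambda_j=\frac1{4\sin^2(\pi j/2l)},\qquad1\le j<l .$$
We have $\lambda_1\ge l^2/\pi^2$ and $\lambda_j\le l^2/4j^2$, so $\alpha_l:=\sum_j\lambda_j/\lambda_1\le5$.

Let $w\perp\mathbf 1$ be a unit eigenvector for $\lambda_1$. Put $\Pi_l=P_l-\alpha_lww^\top$, and let $\Pi_1=0$. Then
$$\Pi_l\mathbf 1=0,\qquad\operatorname{tr}(\Pi_lK_l)=0,\qquad\operatorname{rank}(I-\Pi_l)\le2,\qquad\|I-\Pi_l\|\le5.\tag{7}$$

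**Theorem 3.** *If $h/\varepsilon\le\rho_0$, then for all $\gamma$ and $k$,*
$$E^{\mathrm D,\gamma}d_{BL}(\pi_k^{\mathrm D},\pi_k^{\mathrm{EM}})\le C\Big[(h/\varepsilon)^{1/2}+h/\varepsilon^{5/4}\Big].\tag{8}$$
*If $b$ does not depend on $u$, then every optimal policy $\gamma$ for EM satisfies*
$$J^{\mathrm D}(\gamma)\le J^*_\varepsilon+\omega(h)+C\Big[(h/\varepsilon)^{1/2}+h/\varepsilon^{5/4}\Big].$$

*Proof.* Put $q=h/\varepsilon^{5/4}$, so that $\tau/\sqrt\varepsilon=q^2/6$. We may assume that $q$ is below a small constant.

Let $m=\lceil1/\rho\rceil$, and divide the steps into blocks $\{im,\dots,im+m-1\}$. There are at most $C/\varepsilon$ blocks, each of duration at most $2\varepsilon$. Write $E_i$ for conditional expectation given $(X_{\le im},Z_{<im})$. For the state (2) and $j<m$, Taylor's formula gives
$$g(X_{im+j})-g(X_{im})=A(X_{im})\sum_{p<j}\zeta_{im+p}+r_j,\qquad E_i|r_j|^2\le C\varepsilon^2 .\tag{9}$$
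In particular, $\sum_jE_i|r_j|^2/s^2\le C\varepsilon$.

*Step 1: replacing the correction by an observable one.* Work in VC, with $w$ and $\lambda_1$ as above for $l=m$. For each complete block, put $y_i=\sum_{j<m}w_jZ_{im+j}/s$. Use (9), and freeze $R$ at $X_{im}$. Up to an error $O(\sqrt\varepsilon)$ in conditional $L^2$, the vector $y_i$ is then conditionally centered Gaussian with covariance
$$I+(\rho^2\lambda_1-\tau)\,v(X_{im}).$$
Here $1/(2\pi^2)\le\rho^2\lambda_1-\tau\le1$. Hence $\tilde v_i=(y_iy_i^\top-I)/(\rho^2\lambda_1-\tau)$ satisfies
$$E_i|\tilde v_i|^2\le C,\qquad|E_i\tilde v_i-v(X_{im})|\le C\sqrt\varepsilon .$$

Let $L=\lceil\varepsilon^{-1/2}\rceil$, and set $\hat v_i=0$ for $i<L$. For $i\ge L$, let $\hat v_i$ be the Euclidean projection of $L^{-1}\sum_{p=i-L}^{i-1}\tilde v_p$ onto the convex set $\{0\le S\le\bar vI\}$. For a step $j$ in block $i\ge L$, orthogonality of martingale differences gives
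$$E|\hat v_i-v(X_j)|^2\le C(L^{-1}+L\varepsilon)\le C\sqrt\varepsilon .$$
The first $L$ blocks last at most $4\sqrt\varepsilon$ in total.

Define a plug-in model PL with state (2) and, in block $i$,
$$Z_j=g(X_j)+s(I-\tau\hat v_i)^{1/2}N_j,$$
where $\hat v_i$ is the same function of the earlier measurements. By (4) and (5), the entropy of VC relative to PL is at most $C\tau^2\sqrt\varepsilon/h\le C\rho q^2$. With Theorem 1, this yields
$$\Delta(\mathrm D,\mathrm{PL})\le C(\sqrt\rho+q).\tag{10}$$

*Step 2: the likelihood ratio.* Now work in PL. Fix $k$, and truncate the last block at step $k-1$. Put
$$\nu_j=\frac{Z_j-g(X_j)}s,\qquad H_i=\tfrac12\big((I-\tau\hat v_i)^{-1}-I\big),\qquad|H_i|\le C\tau .$$
The density of the EM law of $(X_{\le k},Z_{<k})$ relative to the PL law is a function of $Z_{<k}$ multiplied by
$$\exp\Big(\sum_i\sum_{j\in\text{block }i}\nu_j^\top H_i\nu_j\Big).$$

Consider block $i$, of length $l$, and write $\Pi=\Pi_l$ and $H=H_i$. Stack the vectors $\nu_j$, $Z_j/s$ and $(g(X_j)-g(X_{im}))/s$ over the block into $\nu$, $z$ and $G$. Since $\Pi\mathbf 1=0$,
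$$z^\top(\Pi\otimes H)z=(\nu+G)^\top(\Pi\otimes H)(\nu+G).$$
Thus the block's contribution to the exponent differs by a function of $Z_{<k}$ from
$$\Xi_i=\Big[\nu^\top((I-\Pi)\otimes H)\nu-\operatorname{tr}(I-\Pi)\operatorname{tr}\big(H(I-\tau\hat v_i)\big)\Big]-2\nu^\top(\Pi\otimes H)G-G^\top(\Pi\otimes H)G .$$
We claim that, for some constant $\delta_1>0$,
$$|E_i\Xi_i|\le C\tau\sqrt\varepsilon,\qquad E_i\exp(\delta_1|\Xi_i|/\tau)\le C.\tag{11}$$

The bracket is conditionally centered. By (9), $G=G'+G''$ with $E_i|G''|^2\le C\varepsilon$. Conditionally, $G'$ is centered Gaussian, is independent of $\nu$, and has covariance $\rho^2K_l\otimes v(X_{im})$. In particular, $E_i|G'|^2\le C$. By (7), the last two terms of $\Xi_i$ have mean zero when $G$ is replaced by $G'$. The mean of the quadratic term is therefore $O(\tau\sqrt\varepsilon)$.

For the cross term, write
$$\nu^\top(\Pi\otimes H)G=\sum_j\nu_j^\top HG_j-\nu^\top((I-\Pi)\otimes H)G.\tag{12}$$
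The sum is a martingale, since $G_j$ is determined before $\nu_j$ is drawn. The other term involves only a fixed orthogonal projection $\nu^\circ$ of $\nu$, of dimension at most $2M$. Its mean is thus at most $C\tau E_i[|\nu^\circ||G''|]\le C\tau\sqrt\varepsilon$ in absolute value. This proves the first bound in (11).

For the second bound, note that $|G|^2\le C\max_j|X_j-X_{im}|^2/\varepsilon$. Since $b$ and $\sigma$ are bounded, $|G|^2$ has a uniformly bounded conditional exponential moment of some positive order. The same holds for $|\nu^\circ|^2$. Apart from the martingale in (12), every term of $\Xi_i$ is bounded by $C\tau(1+|G|^2+|\nu^\circ|^2)$.

Write that martingale as $\tau S$. The increments of $S$ are conditionally Gaussian, with total conditional variance $\langle S\rangle\le C|G|^2$. The Cauchy–Schwarz inequality gives
$$E_ie^{\lambda S}\le\big(E_ie^{2\lambda^2\langle S\rangle}\big)^{1/2}\le C$$
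for small $|\lambda|$. This proves (11).

*Step 3: Bayes' formula.* For small $\tau$, (11) gives $E_ie^{\Xi_i}\le\exp(C\tau\sqrt\varepsilon+C\tau^2)$. With $\Xi=\sum_i\Xi_i$, successive conditioning yields
$$|E\,\Xi|\le Cq^2,\qquad\log Ee^{\Xi}\le Cq^2 .$$
The EM posterior of $X_{\le k}$ has density $e^\Xi/E[e^\Xi\mid Z_{<k}]$ relative to the PL posterior. By Jensen's inequality,
$$E^{\mathrm{PL}}\,\mathrm{KL}(\pi_k^{\mathrm{PL}}\,\|\,\pi_k^{\mathrm{EM}})\le-E\,\Xi+\log Ee^\Xi\le Cq^2 .$$
Hence $E^{\mathrm{PL}}d_{BL}(\pi_k^{\mathrm{PL}},\pi_k^{\mathrm{EM}})\le Cq$. Replacing $E^{\mathrm{PL}}$ by $E^{\mathrm D}$ changes this expectation by at most $2\Delta(\mathrm D,\mathrm{PL})$. Now (3) and (10) give (8).

If $b$ does not depend on $u$, the law of $(X,Z)$ does not depend on the policy. An optimal EM action then minimizes $\pi_k^{\mathrm{EM}}(c(\cdot,u))$ for almost every $Z_{<k}$. It therefore minimizes $\pi_k^{\mathrm D}(c(\cdot,u))$ up to $Cd_{BL}(\pi_k^{\mathrm D},\pi_k^{\mathrm{EM}})$. Sum over the stages and apply Lemma 1. ∎

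**Remark 2.** When $b$ depends on $u$, (8) still holds. In that case we do not settle whether exactly optimal EM policies are near optimal for $\varepsilon^{4/3}\lesssim h\ll\varepsilon^{5/4}$. Optimal VC policies are near optimal in this range by Theorem 1.

## 5 Sharpness of the Exponents

Each example has smooth dynamics and a smooth sensor, satisfies Assumptions 1 and 2, and has $T=1$ and $c_T=0$. Limits are taken along sequences $(h,\varepsilon)$ with $h\to0$.

### 5.1 Near Optimal Policies

**Theorem 4.** *Let $X=W$ be scalar, $g=\sin$, $\mathbb U=[0,1]$ and $c(x,u)=u$, so that $J^*_\varepsilon=J^{\mathrm{EM}*}=0$. If $h/\varepsilon^{4/3}\to\infty$, there are policies with $J^{\mathrm{EM}}(\gamma)\to0$ and $J^{\mathrm D}(\gamma)\to1/2$.*

*Proof.* Let $p=\lfloor n/2\rfloor$ and
$$S=\sum_{j=1}^{p-2}\big[(Z_j-Z_{j-1})(Z_{j+1}-Z_j)+s^2\big].$$
The terms involving measurement noise, together with the added $s^2$, are centered given $W$. Their sum has variance at most $Cn(s^4+s^2h)$. This tends to zero because $s^4/h=\varepsilon^4/h^3\to0$.

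Up to $O(h)$ in $L^4$, the two noise-free differences equal $\cos W_{(j-1)h}$ times the corresponding differences of samples or averages of $W$. The latter depend only on the increments of $W$ over $[(j-1)h,(j+2)h]$. Their covariance is $0$ in EM and $h/6$ in D. The fluctuations of the resulting sum have variance $O(h)$. Hence, in probability,
$$S\to0\ \text{ in EM},\qquad S\to\tfrac16\int_0^{1/2}\cos^2W_t\,dt>0\ \text{ in D}.$$
Choose $a_h\to0$ with $P^{\mathrm{EM}}(S>a_h)\to0$. The policy that plays $0$ before step $p$ and $\mathbf 1_{\{S>a_h\}}$ afterwards has the stated costs. ∎

### 5.2 Beliefs and Exactly Optimal Policies

Let $\psi(y)=\frac12e^{-1/y}$ for $y>0$, and $\psi(y)=0$ otherwise. For $L\ge1$, consider
$$dX^1_t=\sqrt{1-\psi(X^2_t)}\,dW^1_t,\qquad dX^2_t=dW^2_t,\qquad X_0=(0,-3L),\qquad g(x)=x^1 .$$
Let $f(x)$ equal $1$ for $x^2\le-2L$ and $0$ for $x^2\ge-L$, and interpolate linearly in the coordinate $x^2$. Take $\mathbb U=[0,1]$ and $c(x,u)=(u-f(x))^2$. The optimal EM policy is $U_k=\pi_k^{\mathrm{EM}}(f)$.

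Averaging makes the data look slightly less volatile than they are. We show that the EM filter explains this by moving the hidden coordinate to the distant region where $\psi>0$.

**Theorem 5.** *For each $\delta\in(0,1/3)$ there is $L$ such that the constant control $1$ costs at most $\delta$ and the following holds. Suppose that $\varepsilon\to0$, $h\le\varepsilon$ and $h/(\varepsilon^{5/4}\log^2(1/\varepsilon))\to\infty$. Then the optimal EM policy satisfies*
$$\liminf J^{\mathrm D}(\gamma)\ge(1-\delta)^3 .$$
*Moreover, $\liminf E^{\mathrm D}d_{BL}(\pi_k^{\mathrm D},\pi_k^{\mathrm{EM}})\ge1-3\delta$ for $k=\lfloor t/h\rfloor$ and each $t\in(0,1)$.*

*Proof.* Choose $L$ so that $\Omega_L=\{\max_{t\le1}W_t^2\le L\}$ has probability at least $1-\delta$. On this event, $f(X_t)=1$ and $X^1=W^1$ throughout. This proves the claim about the constant control.

Fix $t$; constants may now depend on $t$ and $L$. Let $S=(S_j)_{j\le k}$ be the second coordinate of the Euler state, which is a Gaussian random walk. Let $e^{\ell(S)}$ be the EM density of $Z_{<k}$ given $S$, divided by the corresponding density with $\psi\equiv0$. Put $\mathcal L=\int e^{\ell(S)}dP(S)$.

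*Step 1: for large $L$, $\pi_k^{\mathrm{EM}}(f)\le1/\mathcal L+\delta$.* Paths that stay nonpositive have $\ell=0$, so their posterior mass is at most $1/\mathcal L$.

For any other path, let $i$ be the last index with $S_i>0$. Given $i$ and $S_{\le i}$, the likelihood does not depend on the rest of the path. Under the posterior, the rest is thus a walk started at $S_i$ and conditioned to be nonpositive for $k-i$ steps. It suffices to show that this conditioned walk ends below $-L$ with probability at most $\delta$.

For the unconditioned walk, let $\mathcal A$ be the event that it reaches $(-\infty,-L/2]$ within these steps and is nonpositive from its first step until then. Given $\mathcal A$, the overshoot is stochastically dominated by $\sqrt h|N|$, with $N$ standard normal, by log-concavity of the Gaussian tail. So, given $\mathcal A$, the walk ends below $-L$ with probability at most $2P(|N|\ge L/4)$. It stays nonpositive with probability at least $P(|N|\le L/2)$, by the reflection principle. The ratio of these two numbers bounds the required conditional probability, and it is at most $\delta$ for large $L$.

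*Step 2: $\mathcal L\to\infty$ in probability when $Z$ consists of noisy averages of $W^1$.* Let $e_0,\dots,e_{k-1}$ now denote the coordinate vectors. Define $\nabla$ by $(\nabla z)_0=z_0$ and $(\nabla z)_j=z_j-z_{j-1}$. Put
$$\Sigma=h\sum_{j\ge1}e_je_j^\top+s^2\nabla\nabla^\top,\qquad u_j=\sqrt h\,\Sigma^{-1/2}e_j,\qquad\Theta=\sum_{j\ge1}u_ju_j^\top,\qquad\chi=\Sigma^{-1/2}\nabla Z_{<k}.$$
Then $0\le\Theta\le I$. In EM, given $S$, the vector $\chi$ is centered Gaussian with covariance $I-Q$, where $Q=\sum_{j\ge1}\psi(S_{j-1})u_ju_j^\top$. Hence
$$\ell(S)=-\tfrac12\log\det(I-Q)-\tfrac12\chi^\top\big((I-Q)^{-1}-I\big)\chi.\tag{13}$$
The actual data have covariance $hK_k+\frac h2\mathbf 1\mathbf 1^\top+(s^2-\frac h6)I$. For these data,
$$\operatorname{Cov}\chi=I+\tfrac12u_0u_0^\top-\tau(I-\Theta).\tag{14}$$

We need two estimates on $\Theta$. With $m=\lceil1/\rho\rceil$, write $e_j=a+\nabla a'$, where
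$$a=\frac1m\sum_{i=1}^me_{j+i},\qquad a'=\sum_{i=0}^{m-1}\Big(1-\frac im\Big)e_{j+i},$$
and indices beyond $k-1$ are dropped. For every vector $y$, the Cauchy–Schwarz inequality gives $y_j^2\le(y^\top\Sigma y)(|a|^2/h+|a'|^2/s^2)$. Thus
$$|u_j|^2\le m^{-1}+m\rho^2\le3\rho,\qquad\operatorname{tr}\Theta\le3/\varepsilon .$$

The nonzero eigenvalues of $\Theta$ are $\rho^2\mu_j/(1+\rho^2\mu_j)$, where
$$\mu_j=\Big(4\sin^2\frac{(2j-1)\pi}{4k-2}\Big)^{-1},\qquad1\le j<k,$$
are the nonzero eigenvalues of $K_k$. Note that $\rho k\sim t/\varepsilon\to\infty$. For $\rho k/2\le j<\rho k$, the numbers $\rho^2\mu_j$ lie between two positive absolute constants. So eventually $\operatorname{tr}\Theta(I-\Theta)\ge\delta_0\rho k$, for an absolute constant $\delta_0\in(0,1)$.

Let $\mathcal T$ be the set of paths with $\psi(S_j)\le2\sqrt\varepsilon$ for all $j$, and $\psi(S_{j-1})\ge\sqrt\varepsilon$ for $j>\delta_0k/6$. The interval $\{\sqrt\varepsilon\le\psi\le2\sqrt\varepsilon\}$ has length $r\asymp\log^{-2}(1/\varepsilon)$. Consider the curve that moves linearly from $-3L$ to the midpoint of this interval by time $\delta_0t/12$, and then stays there. The set $\mathcal T$ contains all paths within $r/2$ of this curve. The Cameron–Martin formula and the Brownian small ball estimate therefore give
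$$\log P(\mathcal T)\ge-C/r^2\ge-C\log^4(1/\varepsilon).$$

For $S\in\mathcal T$, we have $0\le Q\le2\sqrt\varepsilon\,\Theta$, so $\operatorname{tr}Q^2\le12$. Also,
$$\operatorname{tr}(I-\Theta)Q\ge\sqrt\varepsilon\,\big(\delta_0\rho k-3\rho\cdot\delta_0k/6\big)\ge\frac1{C\sqrt\varepsilon}.$$
Insert these bounds into (13) and (14). As a function of the data, $\ell(S)$ has variance at most $C$ and mean at least
$$\tfrac\tau2\operatorname{tr}(I-\Theta)Q-C\ge\frac{h^2}{C\varepsilon^{5/2}}-C .$$
The average $\bar\ell$ of $\ell(S)$ under $P(\cdot\mid\mathcal T)$ satisfies the same bounds. By Jensen's inequality, $\log\mathcal L\ge\log P(\mathcal T)+\bar\ell$. This tends to infinity in probability because $h^2/\varepsilon^{5/2}\gg\log^4(1/\varepsilon)$.

*Step 3: conclusion.* In D, with probability at least $1-\delta-o(1)$, we have both $f(X_t)=1$ and $\pi_k^{\mathrm{EM}}(f)\le\delta+o(1)$. Fatou's lemma in $t$ gives the cost bound. The belief bound follows from $E\pi_k^{\mathrm D}(f)\ge1-\delta$ and $\limsup E\pi_k^{\mathrm{EM}}(f)\le2\delta$. ∎

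### 5.3 Optimal Values

Let $\varphi(w)=2w+\log\cosh w$ and $\kappa=\varphi''/\varphi'>0$. Consider the scalar diffusion $X=\varphi(W)$, so that
$$\sigma=\varphi'\circ\varphi^{-1},\qquad b=\tfrac12\varphi''\circ\varphi^{-1},\qquad x=0 .$$
Take $g=\cos\circ\,\varphi^{-1}$, $\mathbb U=[-1,1]$ and $c(x,u)=(u-\sin\varphi^{-1}(x))^2$.

The controller observes $\cos W$ and must estimate $\sin W$. By the symmetry $W\mapsto-W$, the observations are useless for this purpose. Hence $J^*_\varepsilon=\int_0^1E\sin^2W_t\,dt$ for every $\varepsilon$. The Euler scheme breaks this symmetry through the third moments of its increments.

**Theorem 6.** *In this model, if $h\to0$ and $\liminf h/\varepsilon>0$, then*
$$\limsup\,(J^{\mathrm{EM}*}-J^*_\varepsilon)<0 .$$
*The same holds for VC if, in addition, $h/\varepsilon\le\rho_0$.*

*Proof.* Constants may depend on a lower bound for $\rho$; thus $s^2\le Ch$. Drive (2) by the increments $\zeta_j$ of $W$, and put $\xi_j=\varphi^{-1}(X_j)$. The usual strong error bound gives $\|\xi_j-W_{jh}\|_2\le C\sqrt h$. By Taylor's formula, in every conditional $L^p$,
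$$\xi_{j+1}-\xi_j=\zeta_j-\tfrac12\kappa(\xi_j)(\zeta_j^2-h)+O(h^{3/2}).$$
Consequently $d_j=\cos\xi_{j+1}-\cos\xi_j$ satisfies
$$d_j=-\zeta_j\sin\xi_j-\tfrac12\zeta_j^2\cos\xi_j+\tfrac12(\zeta_j^2-h)\,\kappa(\xi_j)\sin\xi_j+O(h^{3/2}).$$

The measurement variance is $R_j=h(\rho^{-2}-\lambda\sin^2\xi_j)$, where $\lambda=0$ in EM and $\lambda=1/6$ in VC. Put $V_j=(Z_{j+1}-Z_j)^3/h$. Then
$$hE[V_j\mid W]=d_j^3+3d_j(R_j+R_{j+1}).$$
Let $\mathcal F_j$ be generated by $W_{[0,jh]}$ and $N_{<j}$. Taking Gaussian moments gives $E[V_j^2\mid\mathcal F_j]\le Ch$ and
$$E[V_j\mid\mathcal F_j]=h\,(3\kappa\sin^3+\,p_0)(\xi_j)+O(h^{3/2}),\qquad E[\zeta_jV_j\mid\mathcal F_j]=h\,p_1(\xi_j)+O(h^{3/2}),\tag{15}$$
where
$$p_0=\big[(9\lambda-\tfrac92)\sin^2-\,3\rho^{-2}\big]\cos,\qquad p_1=(6\lambda-3)\sin^3-\,6\rho^{-2}\sin .$$
The function $p_0$ is even and $p_1$ is odd.

The statistic $S_k=\sum_{j\le k-2}V_j$ is a function of $Z_{<k}$. Each $V_j$ is $\mathcal F_{j+2}$-measurable, so the variables $V_j-E[V_j\mid\mathcal F_j]$ are orthogonal at lags of two or more. Hence $ES_k^2\le C$.

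Since $V_j$ depends on $W$ only up to time $(j+1)h$,
$$E[V_j\sin W_{kh}]=e^{-(k-j-1)h/2}\,E\big[V_j(\sin W_{jh}+\zeta_j\cos W_{jh})\big]+O(h^{3/2}).$$
Insert (15), and replace $\xi_j$ by $W_{jh}$ at a cost $O(h^{3/2})$. The terms $p_0\sin$ and $p_1\cos$ are odd, so they have mean zero. Summing over $j$ gives
$$E[S_k\sin\xi_k]=a(kh)+O(\sqrt h),\qquad a(t)=3\int_0^te^{-(t-r)/2}E[\kappa(W_r)\sin^4W_r]\,dr .$$
Here $a(t)>0$ for $t>0$.

Let $U_k$ be the projection of $\alpha S_k$ onto $[-1,1]$. Projection does not increase the squared error, so this policy has discrete cost at most
$$J^*_\varepsilon-2\alpha\int_0^1a(t)\,dt+C\alpha^2+O(\sqrt h).$$
A sufficiently small fixed $\alpha>0$ proves the theorem. ∎

## 6 Conclusion

Under Assumptions 1 and 2, a more accurate sensor requires a finer Euler–Maruyama grid, but only polynomially finer. The worst-case exponent is $4/3$ for the costs of all policies, $5/4$ for the belief state, and $1$ for the optimal value.

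The first two restrictions come from replacing an average by a point value, and the variance correction removes them. The third comes from the state discretization, which can create information that the true observations lack. Whether exactly optimal uncorrected policies remain near optimal for $\varepsilon^{4/3}\lesssim h\ll\varepsilon^{5/4}$ when the control enters the dynamics is left open.

## References

1. J. M. Altschuler and S. Chewi. Shifted composition III: Local error framework for KL divergence. arXiv:2412.17997.
2. M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 130, 2006.
3. M. H. A. Davis and P. Varaiya. Dynamic programming conditions for partially observable stochastic systems. *SIAM J. Control*, 11:226–261, 1973.
4. Y. E. Demirci, S. Pradhan, and S. Yüksel. Near optimal finite model POMDP approximation of controlled diffusion with partial information. arXiv:2610.28377.
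5. W. H. Fleming and E. Pardoux. Optimal control for partially observed diffusions. *SIAM J. Control Optim.*, 20:261–285, 1982.
6. A. Gloter. Discrete sampling of an integrated diffusion process and parameter estimation of the diffusion coefficient. *ESAIM Probab. Stat.*, 4, 2000.
7. A. Gloter and J. Jacod. Diffusions with measurement errors, I and II. *ESAIM Probab. Stat.*, 5, 2001.
8. V. Konakov, E. Mammen, and J. Woerner. Statistical convergence of Markov experiments to diffusion limits. *Bernoulli*, 20, 2014.
9. Y. Li, X. Tan, and S. Tang. Discrete-time approximation of stochastic optimal control with partial observation. arXiv:2302.03329.
10. P. Milheiro de Oliveira. Approximate filters for a nonlinear discrete time filtering problem with small observation noise. *Stochastics Stochastics Rep.*, 46, 1994.
11. J. Picard. Approximation of nonlinear filtering problems and order of convergence. In *Filtering and Control of Random Processes*. Springer, 1984.
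12. J. Picard. Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. *SIAM J. Appl. Math.*, 46, 1986.
13. Y. Pokern, A. M. Stuart, and P. Wiberg. Parameter estimation for partially observed hypoelliptic diffusions. *J. R. Stat. Soc. Ser. B*, 71, 2009.
14. S. Pradhan and S. Yüksel. Controlled diffusions under full, partial, and decentralized information: Existence of optimal policies and discrete-time approximations. *SIAM J. Control Optim.*, 63:3674–3702, 2025.
15. M. Reiß. Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.*, 39, 2011.
16. H. Working. Note on the correlation of first differences of averages in a random chain. *Econometrica*, 28, 1960.
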